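# The Sample Complexity of Stabilization over Unknown Packet-Dropping Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding from channel samples whether a networked control system can be made mean-square stable takes order $\log(1/\delta)/\Delta^2$ samples, where $\Delta$ is the stability margin and $1-\delta$ the confidence. We determine how many samples it takes to *construct* a stabilizing controller. The plant is known, linear, unstable and stabilizable, with no eigenvalue on the unit circle. Its state is measured, and each scalar input travels over its own independent Bernoulli link of unknown success rate. For linear time-invariant controllers we prove a trichotomy. For small margins, and up to plant-dependent constants, the optimal number of samples is $0$, $\log(1/\delta)/\Delta$ or $\log(1/\delta)/\Delta^2$, and an algebraic test on the plant decides which. With two or more links almost every plant is in the middle case, so it can be stabilized with quadratically fewer samples than are needed to learn that stabilization is possible. We also consider controllers that keep learning from acknowledgments. These attain the order $1/\Delta$ for general jump linear systems, including Markov channels, on compact convex sets of channels with positive probabilities on which the optimal decay rate is semiconvex. They cannot beat the order $1/\Delta$ for a scalar plant with two links.

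## 1. Introduction

When a feedback loop is closed over wireless links, the links must be reliable enough to keep up with the unstable modes of the plant. For known packet success rates this requirement is well understood, both for a single link [2, 3] and for several parallel links [4, 5].

In practice the success rates have to be measured. Gatsis and Pappas [1] asked how many channel samples are needed to verify mean-square stability. They gave a test whose sample size grows with the inverse square of the stability margin, concluded that verification becomes impractical near the boundary, and left controller synthesis as future work. The purpose of this paper is to find out whether synthesis faces the same obstacle.

Several later works design or analyze networked systems from finite data. The test of [1] is extended to unknown plants in [6]. Distributionally robust methods stabilize every model in a confidence set [7, 8]. Certainty-equivalent control is studied for Markov jump systems in [9] and for a single lossy link in [10], and high-probability regret is studied in [14]. To our knowledge the optimal dependence of synthesis on the margin has not been determined. Methods that certify their output necessarily inherit the inverse-square law (Proposition 2).

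Our proofs use several known ideas. Minimum-energy control and the mean-square small-gain condition are standard in networked stabilization [4, 5, 15]. The second-order insensitivity of an optimal gain to model errors underlies the analysis of certainty equivalence in [11]. Lower bounds from pairs of systems with no common stabilizer appear, for unknown plants, in [12, 13].

We consider a linear plant whose scalar actuators are served by independent Bernoulli links (Section 2). Our main result gives the minimax sample complexity of stabilization by linear time-invariant controllers for every such plant without unit-circle eigenvalues (Theorem 1). The exponent of $1/\Delta$ is always $0$, $1$ or $2$. It is $2$ exactly when the distinct unstable subspaces reachable from the individual links are linearly dependent. For almost every plant with at least two links it is $1$, and a static gain computed by a simple iteration attains it. Section 4 examines what changes when the controller also learns online, and Section 5 gives examples.

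## 2. Model-based Stabilization over Multiple Links

We consider the system
$$x_{k+1}=\bar A x_k+\sum_{j=1}^M\gamma_{j,k}\,\bar b_j\,u_{j,k}+w_k. \tag{1}$$
The inputs $u_{j,k}$ are scalar. The variables $\gamma_{j,k}\in\{0,1\}$ are independent over links and time, with means $q_j$. The noise $w_k$ is i.i.d., has zero mean and finite variance, and is independent of the links.

**Assumption 1.** The matrix $\bar A$ has at least one eigenvalue outside the unit circle and none on it. The pair $(\bar A,[\bar b_1\cdots\bar b_M])$ is stabilizable.

In Sections 2 and 3 a *controller* is a finite-dimensional linear time-invariant (LTI) system from $x$ to $u$, static or dynamic. It *stabilizes at $q$* if the noise-free closed loop is exponentially mean-square stable. This implies bounded second moments under noise [20], so we set $w_k=0$ in the proofs.

Let $\mathcal Q\subset[0,1]^M$ be the set of rates at which some controller stabilizes. The channels with margin $\Delta$ form the set
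$$\mathcal Q_\Delta=\{q\in[0,1]^M:\ (q-\Delta\mathbf 1)_+\in\mathcal Q\}.$$
For one link, the margin is the distance to the critical rate, as in [1].

Let $\xi\in\mathbb R^n$ be the state modulo the stable subspace of $\bar A$, and let $A$ and $B=[b_1\cdots b_M]$ be the induced matrices. All eigenvalues of $A$ lie outside the unit circle. A gain that stabilizes $\xi$ also stabilizes (1), since a block triangular loop with mean-square stable diagonal blocks is mean-square stable. We assume every $b_j\ne0$. Any other link is left idle in upper bounds and given rate zero in lower bounds.

Define the Gramians
$$X_j=\sum_{k\ge1}A^{-k}b_jb_j^T(A^{-k})^T,\qquad\text{so that}\qquad AX_jA^T-X_j=b_jb_j^T .$$
The range $V_j$ of $X_j$ is the subspace reachable from link $j$. For weights $d\ge0$ with $X=\sum_jd_jX_j\succ0$, let $D=\operatorname{diag}(d)$ and
$$P=X^{-1},\qquad F=-DB^TA^{-T}P,\qquad \sigma_j=d_j\,b_j^TPb_j,\qquad q^c_j=\frac{\sigma_j}{1+\sigma_j}. \tag{2}$$
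All of these are functions of $d$. Links with $d_j=0$ will be idle or have rate zero, and are omitted from formulas containing $D^{-1}$.

Write $|\xi|_P^2=\xi^TP\xi$ and $H=D^{-1}+B^TPB$. Since $X+BDB^T=AXA^T$, completing the square gives
$$|A\xi+Bv|_P^2+|v|^2_{D^{-1}}=|\xi|_P^2+|v-F\xi|_H^2, \tag{3}$$
$$F=-H^{-1}B^TPA,\qquad A+BF=XA^{-T}P. \tag{4}$$
In particular $A+BF$ is Schur stable.

Let $v_j=q_ju_j$ be the mean inputs and $s_j=q_j/(1-q_j)\in[0,\infty]$ the odds of success. Given the past, $\gamma_ju_j$ has variance $v_j^2/s_j$. Hence (3) yields
$$\mathbb E\big[|\xi_{k+1}|_P^2\mid\text{past}\big]-|\xi_k|_P^2=|v_k-F\xi_k|_H^2-\sum_{j:\,q_j>0}\Big(1-\frac{\sigma_j}{s_j}\Big)\frac{v_{j,k}^2}{d_j}. \tag{5}$$
We call the left side the *drift*. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the plant, but not on $\Delta$, $\delta$ or the controller.

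**Lemma 1.** *Let $P\succeq pI$ with $p>0$. There is $c_0=c_0(A,B,p)>0$ such that a static gain is stabilizing whenever, for some $\beta\in(0,1]$, its drift is at most $c_0\beta|\xi|^2-\beta|v|^2$ for all $\xi$.*

**Proof.** Let $Y\succ0$ solve $A^TYA=Y+I$. By Jensen's inequality, for some $C_0>0$,
$$\mathbb E[|\xi_{k+1}|_Y^2\mid\xi_k=\xi]\ge|A\xi+Bv|_Y^2\ge|\xi|_Y^2+\tfrac12|\xi|^2-C_0|v|^2 .$$
Take $3c_0=\min\{1/C_0,\ p/(2\|Y\|)\}$. Then $P-3c_0\beta Y$ is positive definite, and its quadratic form has drift at most $-c_0\beta|\xi|^2/2$. ∎

For the lower bounds we will freeze some links. Hold the links of a set $\mathcal P$ at rate $1$, hold some others at rate $0$, and call the remaining set $\mathcal L$ the lossy links. Take the state modulo $\sum_{j\in\mathcal P}V_j$. If this quotient is controllable from $\mathcal L$, we call it a *reduced plant* and use the notation (2) for it.

Fix a controller and cut the loop at the lossy links. This leaves a strictly proper transfer matrix $L(z)$ from the received inputs to the commands, which does not depend on $Q=\operatorname{diag}(q_j)_{j\in\mathcal L}$. Put
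$$T=(I-QL)^{-1}-I,\qquad T_d=F(zI-A-BF)^{-1}B,\qquad E_d=(I+T_d)^{-1}(I+T)-I .$$
We regard these as power series in $z^{-1}$, and write $\|\cdot\|$ for the $\ell^2$ norm of the coefficients. We have $(I+T_d)^{-1}=I-F(zI-A)^{-1}B$. By (4), the $k$-th coefficient of the entry $T_{d,jl}$ is
$$-d_j\,(A^{-k}b_j)^TPb_l,\qquad k\ge1. \tag{6}$$

**Lemma 2.** *Consider a reduced plant with $0<q_j<1$ on $\mathcal L$, and a controller that stabilizes at $q$. There is a vector $\nu>0$ such that, for all $j,l\in\mathcal L$ and all $d>0$,*
$$\sum_l\|T_{jl}\|^2\nu_l<s_j\nu_j, \tag{7}$$
$$\|D^{-1/2}Te_l\|^2\ge\sigma_l/d_l+\|D^{-1/2}E_de_l\|^2, \tag{8}$$
$$\sum_l\nu_l\|D^{-1/2}E_de_l\|^2<\sum_j(s_j-\sigma_j)\,\nu_j/d_j . \tag{9}$$

**Proof.** Add independent unit white noise $\omega_j$ to each received input. That input is then $v_j$ plus the disturbance $(\gamma_j-q_j)u_j+\omega_j$. These disturbances are white and mutually uncorrelated, with steady-state variances $\nu_j=1+\mathbb Ev_j^2/s_j$. The mean closed loop is Schur stable and maps them to $v$ through $T$. Thus $\sum_l\|T_{jl}\|^2\nu_l=\mathbb Ev_j^2=s_j(\nu_j-1)$, which gives (7).

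Next apply a unit impulse at input $l$ of the mean loop. Then $\xi_1=b_l$ and $\xi_k\to0$. The sequences $v$ and $v-F\xi$ have transforms $Te_l$ and $E_de_l$. Summing (3) over $k\ge1$ and using $H\succeq D^{-1}$ gives (8). Multiplying (8) by $\nu_l$, summing over $l$ and using (7) gives (9). ∎

The vectors $q^c(d)$ are the critical rates of the plant. The next statement is a Gramian form of the known model-based conditions [4, 5].

**Proposition 1.**

1. *If $q_j>q_j^c(d)$ on the support of $d$, then $q\in\mathcal Q$.*
2. *If $q\le q^c(d)$, then $q\notin\mathcal Q$.*
3. *If $q\in\mathcal Q\cap[0,1)^M$, then the condition in part 1 holds for some $d$ with the same support as $q$.*

**Proof.** For part 1, take $u_j=F_j\xi/q_j$ on the support of $d$, where $F_j$ is row $j$ of $F$, and use (5) and Lemma 1. In part 2, the drift (5) is nonnegative for every input.

For part 3, let $\mathcal L$ be the support of $q$. These links must control $\xi$, so Lemma 2 applies. By (7), the nonnegative matrix $[\|T_{jl}\|^2/s_j]$ has spectral radius below one, and so does the similar matrix $[\|T_{jl}\|^2/s_l]$. Hence there is $d>0$ with $\sum_j\|T_{jl}\|^2/d_j<s_l/d_l$ for all $l$. Now (8) gives $\sigma_l<s_l$. ∎

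When $q$ is unknown there are two questions. *Verification* asks whether $q\in\mathcal Q$. *Synthesis* asks for a controller that stabilizes at $q$, given that $q\in\mathcal Q_\Delta$.

## 3. Sample-based Stabilization

Suppose we have $N$ independent samples of the vector $(\gamma_1,\dots,\gamma_M)$, with sample mean $\hat q$. Throughout, $0<\delta\le1/8$. By Hoeffding's inequality,
$$\mathbb P(|\hat q-q|_\infty>\varepsilon)\le\delta\qquad\text{if }N\ge\log(2M/\delta)/(2\varepsilon^2). \tag{10}$$

For lower bounds we use the Bretagnolle–Huber inequality [18, Thm. 2.2]. If the output of a procedure falls in disjoint sets under $q$ and under $q'$, each with probability at least $1-\delta$, then $N\,\mathrm{KL}(q\|q')\ge\log(1/(4\delta))$. When the coordinates in which $q$ and $q'$ differ stay in a fixed compact subset of $(0,1)$, this gives
$$N\ge c\log(1/\delta)/|q-q'|^2. \tag{11}$$

Verification obeys the inverse-square law of [1] for every plant.

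**Proposition 2.** *For small $\Delta$, order $\log(1/\delta)/\Delta^2$ samples are necessary and sufficient to distinguish $q\in\mathcal Q_\Delta$ from $q\notin\mathcal Q$ with error probability at most $\delta$.*

**Proof.** For necessity, apply (11) to $q^c(\mathbf 1)$ and $q^c(\mathbf 1)+2\Delta\mathbf 1$. For sufficiency, test whether $(\hat q-\frac\Delta2\mathbf 1)_+\in\mathcal Q$. By Proposition 1 the answer is correct when $|\hat q-q|_\infty\le\Delta/2$. ∎

For synthesis, let $N^*(\Delta,\delta)$ be the least $N$ for which some procedure returns, for every $q\in\mathcal Q_\Delta$, a controller that stabilizes at $q$ with probability at least $1-\delta$. The procedure may be randomized, and may know the plant, $\Delta$ and $\delta$.

Two features of the plant determine $N^*$. We call the plant *separated* if the distinct nonzero subspaces among $V_1,\dots,V_M$ form a direct sum. The *critical gain* $K(d)$ is the matrix with rows
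$$K_j(d)=\frac{F_j}{q_j^c}=-g_j(d)\,b_j^TA^{-T}P,\qquad g_j(d)=d_j+\frac1{b_j^TPb_j}. \tag{12}$$
It is a rational function of $d$. Note that $q_j^c=d_j/g_j(d)$.

**Theorem 1 (Sample Complexity of Stabilization).** *Consider system (1) under Assumption 1, with LTI controllers. For all sufficiently small $\Delta$ and all $\delta\le1/8$ the following hold, with constants depending only on the plant.*

1. *If the plant is separated and $K(d)$ is constant, then $N^*=0$. This gain stabilizes at every $q\in\mathcal Q$.*
2. *If the plant is separated and $K(d)$ is not constant, then $N^*=\Theta\big(\log(1/\delta)/\Delta\big)$.*
3. *If the plant is not separated, then $N^*=\Theta\big(\log(1/\delta)/\Delta^2\big)$.*

*Static gains attain all three bounds. For $M\ge2$, Lebesgue-almost every plant satisfying Assumption 1 is in case 2.*

The upper bounds and the last claim are proved in Section 3.1. The lower bounds are proved in Sections 3.2 and 3.3.

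### 3.1 Controller Synthesis Using Channel Samples

In a separated plant, group the links that have the same $V_j$. In coordinates adapted to the direct sum, $A$, $X$ and $K(d)$ are block diagonal, and each group acts only on its own block. The blocks can therefore be treated one at a time. Within a block every $X_j$ is positive definite, so $P$, $g$ and $K$ are smooth on the whole closed simplex $\{d\ge0,\ |d|_1=1\}$. We write $\circ$ for the entrywise product.

> **Algorithm 1** (synthesis for one block of a separated plant)
>
> 1. Compute the sample mean $\hat q$. If $\hat q=0$, return the zero gain.
> 2. Find the fixed point $\hat d$ of the iteration $d\leftarrow \hat q\circ g(d)\,/\,|\hat q\circ g(d)|_1$.
> 3. Set $\hat t=1/|\hat q\circ g(\hat d)|_1$ and return the gain $\hat t\,K(\hat d)$.

Step 2 resembles power control iterations in wireless networks [16]. It finds the critical point $q^c(\hat d)=\hat t\hat q$ on the ray through the estimate. The algorithm uses neither $\Delta$ nor $\delta$, and it returns a gain even when the estimated channel is not stabilizable.

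**Proposition 3.** *For a separated plant and $q\in\mathcal Q_\Delta$, Algorithm 1 returns a gain that stabilizes at $q$ whenever $|\hat q-q|_\infty\le c\sqrt\Delta$.*

**Proof.** We work in one block, and first show that the output is Lipschitz in the estimate. The function $g_j$ is homogeneous of degree one, and
$$\partial_lg_j=\mathbf 1_{j=l}+\frac{b_j^TPX_lPb_j}{(b_j^TPb_j)^2}\in[c_1,C_1]$$
for some $0<c_1\le C_1$. By Euler's identity, $c_1\le g_j\le C_1$ on the simplex.

For $q\ne0$ consider the map $z\mapsto\log g(q\circ e^z)$, modulo constant vectors. Its Jacobian is a stochastic matrix whose $(j,l)$ entry is at least $(c_1/C_1)\,q_le^{z_l}/|q\circ e^z|_1$. So it contracts the seminorm $\max_jz_j-\min_jz_j$ by the factor $1-c_1/C_1$. Its range is bounded in this seminorm. On that range it is Lipschitz in $q$, as long as $|q|_1$ is bounded away from zero.

With $e^z=g(d)$, this map is the iteration of step 2. The iteration therefore converges geometrically to a unique fixed point. The resulting $d$, $t$ and gain $\mathcal K(q)=tK(d)$ are Lipschitz in $q$ away from $q=0$.

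Now let $d,t$ correspond to the true rates, so that $q^c(d)=tq$ and $q_j\mathcal K_j(q)=F_j$. If $t\ge1-\Delta$, then $(q-\Delta\mathbf 1)_+\le q^c(d)$, contradicting Proposition 1(2) applied to this block. Hence $t<1-\Delta$. In particular $|q|_1\ge1/C_1$, so the Lipschitz bound applies. For $q_j>0$ we have
$$\frac{\sigma_j}{s_j}=\frac{t(1-q_j)}{1-tq_j}\le1-\Delta,\qquad \frac{q_j^2}{d_j}=\frac{q_j}{t\,g_j}\le\frac{MC_1}{c_1}.$$

Under the returned gain, $v_j-F_j\xi=q_j(\mathcal K_j(\hat q)-\mathcal K_j(q))\xi$. Since $d_j\le1$, the drift (5), computed with the matrix $P$ of the *true* channel, is at most
$$C|\hat q-q|_\infty^2|\xi|^2-\Delta|v|^2 .$$
The matrix $P$ is bounded below on the simplex, so Lemma 1 completes the proof. ∎

With (10), this gives the upper bound in case 2. The estimation error enters the drift quadratically, while the margin enters linearly. The Lyapunov function depends on the unknown $q$, which is why the gain can be correct before it can be certified.

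**Proposition 4.** *If the plant is separated and $K(d)$ is constant, then $b_l^TPb_j=0$ for all $l\ne j$ and all $d$. Moreover, $K$ stabilizes at every $q\in\mathcal Q$.*

**Proof.** We work in one block. By (12), the identity $AXA^T=X+BDB^T$ and the Sherman–Morrison formula,
$$-K_jA^{-1}b_j=\frac{b_j^T(X+BDB^T)^{-1}b_j}{b_j^T(X+d_jb_jb_j^T)^{-1}b_j}.$$
This ratio equals one at $d=e_j$, hence for all $d$. For $d>0$, the Woodbury formula shows that it equals one only if $b_l^T(X+d_jb_jb_j^T)^{-1}b_j=0$ for all $l\neq j$. This is equivalent to $b_l^TPb_j=0$.

Thus $H$ is diagonal, and (4) gives $K_j=-b_j^TPA/(b_j^TPb_j)$. Both conclusions extend to the closed simplex by continuity. Under $u=K\xi$ it follows that
$$\mathbb E[|\xi_{k+1}|_P^2\mid\xi_k=\xi]=|A\xi|_P^2-\sum_jq_j(b_j^TPb_j)u_j^2 .$$
By (5), the right side equals $|\xi|_P^2$ at the rates $q^c(d)$.

Given $q\in\mathcal Q$, choose $d,t$ with $q^c(d)=tq$ as in the previous proof. Proposition 1(2) gives $t<1$. The drift is $-(1-t)\sum_jq_j(b_j^TPb_j)u_j^2$, and Lemma 1 applies. ∎

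This proves case 1. It also proves the last claim of Theorem 1. For almost every plant, $A$ has simple eigenvalues and every $V_j=\mathbb R^n$, so the plant is separated. At $d=\mathbf 1$, the quantity $b_1^TPb_2$ is a rational function of $B$ that is positive when $b_1=b_2$. It is therefore nonzero for almost every $B$, and then $K(d)$ is not constant.

The upper bound in case 3 follows from (10) and the next statement.

**Proposition 5.** *Let $q\in\mathcal Q_\Delta$ and $|\hat q-q|_\infty\le\varepsilon<\Delta/(4|\det A|)$. There is $d\ge0$ with $X\succ0$ and $q_j^c(d)\le\hat q_j-\Delta/2$ on its support. For any such $d$, the gain $u_j=F_j\xi/\hat q_j$ on that support stabilizes at $q$.*

**Proof.** Existence follows from Proposition 1(3) applied to $(q-\Delta\mathbf 1)_+$. On the support of $d$ we have $q_j-q_j^c\ge\Delta/4$. Hence $q_j\ge\Delta/4$ and $1-\sigma_j/s_j\ge1-q_j^c/q_j\ge\Delta/(4q_j)$.

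The matrix $D^{1/2}HD^{1/2}\succeq I$ has determinant $\det(X+BDB^T)/\det X=(\det A)^2$. Therefore $H\preceq(\det A)^2D^{-1}$. Since $v_j-F_j\xi=(1-\hat q_j/q_j)v_j$, the drift is at most
$$\sum_j\frac{v_j^2}{d_jq_j^2}\Big((\det A)^2\varepsilon^2-\frac{\Delta q_j}4\Big).$$
Every bracket is negative, so Lemma 1 applies. ∎

### 3.2 Lower Bound for Separated Plants

We construct nearby channels in $\mathcal Q_\Delta$ that have no common stabilizing controller. Given a reduced plant and $d>0$, let $q[d]$ equal $q^c(d)+2\Delta\mathbf 1$ on $\mathcal L$ and the frozen values elsewhere.

If $q^c(d)$ stays in a compact subset of $(0,1)^{\mathcal L}$, then $q[d]\in\mathcal Q_\Delta$ for small $\Delta$. Indeed, after all rates are lowered by $\Delta$, Proposition 1(1) shows that the links in $\mathcal L$ still stabilize the quotient and that the links in $\mathcal P$ still stabilize $\sum_{j\in\mathcal P}V_j$. The two gains together give a block triangular loop.

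The next lemma shows that any controller stabilizing at $q[d]$ must imitate the critical loop. Let $[\,\cdot\,]_n$ denote the Euclidean norm of the coefficients of $z^{-1},\dots,z^{-n}$.

**Lemma 3.** *Let $q^c(d)\in[\kappa,1-\kappa]^{\mathcal L}$ and $\Delta\le\kappa/4$, and let a controller stabilize at $q[d]$. Scale the vector $\nu$ of Lemma 2 so that the numbers $\mu_j=\nu_j/d_j$ have maximum one. Then*
$$\frac{d_l}{d_j}\,[T_{jl}-T_{d,jl}]_n^2\le\frac{C\Delta}{\mu_l},\qquad\qquad \mu_j\ge c\,\frac{d_l}{d_j}\,[T_{jl}]_n^2\,\mu_l, \tag{13}$$
*where $c$ and $C$ depend only on $\kappa$, $n$ and $M$.*

**Proof.** The second inequality follows from (7). For the first, write $\tilde G=D^{-1/2}GD^{1/2}$ for any series $G$. Since $s_j-\sigma_j\le C\Delta$, inequality (9) gives $\mu_l\|\tilde E_de_l\|^2\le C\Delta$. Summing (3) along the impulse response of the gain $F$ gives $\|\tilde T_de_l\|^2=\sigma_l\le1/\kappa$. The claim now follows from $\tilde T-\tilde T_d=(I+\tilde T_d)\tilde E_d$. ∎

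**Proof of the lower bound in Theorem 1(2).** Choose a block on which $K$ is not constant, and hold all links of the other blocks at rate one. In this reduced plant every $V_j=\mathbb R^n$.

Choose $d>0$ and a direction in which $K$ has nonzero derivative at $d$. Let $d'$ lie at a small distance $h$ from $d$ in that direction. Then
$$\|K(d)-K(d')\|\ge ch,\qquad |q[d]-q[d']|\le Ch .$$

Suppose a controller stabilizes at $q[d]$. The vectors $A^{-k}b_j$, $1\le k\le n$, span $\mathbb R^n$, so (6) gives $[T_{d,jl}]_n\ge c$ for all $j,l$. Apply (13) to a column $l$ with $\mu_l=1$. For small $\Delta$ this yields $\mu_j\ge c$ for every $j$. Applying (13) to all columns then gives $[T-T_d]_n\le C\sqrt\Delta$.

Now $QL=I-(I+T)^{-1}$, while
$$\operatorname{diag}(q^c)\,K(d)(zI-A)^{-1}B=I-(I+T_d)^{-1}.$$
The first $n$ coefficients of $(I+T)^{-1}$ are polynomials in the first $n$ coefficients of $T$. Hence
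$$\big[L-K(d)(zI-A)^{-1}B\big]_n\le C\sqrt\Delta .$$

If the same controller stabilizes at $q[d']$, this bound also holds for $d'$, with the same $L$. Then $\|(K(d)-K(d'))A^kB\|\le C\sqrt\Delta$ for $0\le k<n$. By controllability, $h\le C'\sqrt\Delta$ for some constant $C'$.

For $h=2C'\sqrt\Delta$ the two channels therefore have no common stabilizing controller, and (11) gives $N^*\ge c\log(1/\delta)/\Delta$. ∎

### 3.3 Lower Bound for Plants That Are Not Separated

In such a plant, some links have modes that another link $i$ cannot reach, and can also assist link $i$ with its modes. We choose channels at which their spare reliability is of order $\Delta$, and link $i$ needs nearly all of it. The controller must then fix the amount of assistance to that accuracy.

**Proof of the lower bound in Theorem 1(3).**

*Step 1: a minimal reduced plant.* Among the reduced plants that are not separated, take one with the fewest lossy links. There is a link $i$ such that
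$$V_i\cap\sum_{j\in J}V_j\ne0,\qquad J=\{j\in\mathcal L:\ V_j\not\subset V_i\}. \tag{14}$$
If one nonzero subspace is strictly contained in another, take the smaller one as $V_i$. Otherwise (14) restates that the distinct subspaces are dependent. Any link outside $\{i\}\cup J$ could be held at rate zero, so by minimality $\mathcal L=\{i\}\cup J$.

Again by minimality, the quotient by $V_i$ is separated. Thus $J$ splits into groups $G$. The subspaces $V_j$ in one group have the same nonzero image in this quotient, and the images of different groups are independent.

Put $V_G=\sum_{j\in G}V_j$. We claim that every $V_G$ meets $V_i$ nontrivially. If $\sum_Gv_G\in V_i$ with $v_G\in V_G$, independence of the images forces each $v_G\in V_i$. So by (14) at least one group meets $V_i$. A group with $V_G\cap V_i=0$ would be independent of the sum of all the other subspaces. Holding its links at rate one would leave a smaller reduced plant that is not separated. This proves the claim.

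*Step 2: the critical loops.* Let $d(y)$ have $d_i=1/y$ and $d_j=1$ on $J$. Take $V_i$ as the first coordinate block, and choose the complement so that $\sum_{j\in J}X_j=\operatorname{diag}(Z,W)$ with $W\succ0$. This is possible because the links in $J$ control the quotient. Write
$$A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\quad X_i=\operatorname{diag}(X_0,0),\quad b_i=\begin{bmatrix}\beta_i\\0\end{bmatrix},\quad b_j=\begin{bmatrix}\beta_j\\\hat b_j\end{bmatrix},$$
where $X_0\succ0$ and $\hat b_j\neq0$. Then $P=\operatorname{diag}\big(y(X_0+yZ)^{-1},\,W^{-1}\big)$ and
$$\sigma_i(y)=\beta_i^T(X_0+yZ)^{-1}\beta_i,\qquad \sigma_j(y)=\hat b_j^TW^{-1}\hat b_j+y\,\beta_j^T(X_0+yZ)^{-1}\beta_j .$$
These functions are analytic and positive at $y=0$. So Lemma 3 applies with one $\kappa$ for all small $y$. We need three facts, valid for small $y$.

**(a)** *If $j$ and $l$ are in the same group, then $[T_{d(y),jl}]_n\ge c$.*

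As $y\to0$, the coefficients (6) tend to $-(A_2^{-k}\hat b_j)^TW^{-1}\hat b_l$. The vector $\hat b_l\neq0$ lies in the span of the $A_2^{-k}\hat b_j$, $1\le k\le n$. So these limits are not all zero.

**(b)** *We have $\sigma_j(2y)\ge\sigma_j(y)$ for all $j\in J$. Every group contains a link with $\sigma_j(2y)-\sigma_j(y)\ge cy$.*

The first claim holds because $(X_0/y+Z)^{-1}$ increases with $y$. For the second, it suffices to find $j\in G$ with $\beta_j\neq0$.

Let $X_G=\sum_{j\in G}X_j$. The lower left blocks of the matrices $X_G$ sum to zero, and their ranges lie in independent subspaces. So each of them vanishes, and $X_G=\operatorname{diag}(Z_G,W_G)$. Here $Z_G\ne0$, since $V_G$ meets $V_i$. The upper left block of the Gramian equation reads
$$A_1Z_GA_1^T+A_{12}W_GA_{12}^T-Z_G=\sum_{j\in G}\beta_j\beta_j^T .$$
If the right side were zero, we would have $A_1Z_GA_1^T\preceq Z_G$. This is impossible, because all eigenvalues of $A_1$ lie outside the unit circle.

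**(c)** *Let $T_{Ji}$ denote the entries of column $i$ in the rows $J$. There is a fixed series $\ell$ with $[\ell]_n>0$ such that $[T_{d(y),Ji}-y\ell]_n\le Cy^2$.*

The expansion follows from (6) and the formula for $P$. If $[\ell]_n=0$, the functional $\beta_i^TX_0^{-1}$ vanishes on the nonzero $A$-invariant subspace (14). By (4), the gain $F$ of the single-link plant $(A_1,\beta_i)$ is a multiple of $\beta_i^TX_0^{-1}A_1$, so it vanishes there too. Then $A_1+\beta_iF$ has an unstable eigenvalue, contradicting (4).

*Step 3: the assistance is forced.* Let $R$ be a large constant, and let $y$ be small with $y\ge R\Delta$. The constants $c,C$ below do not depend on $R$. Suppose a controller stabilizes at $q[d(y)]$, and take $\nu$ and $\mu$ from Lemma 3.

We show that $\mu_i\ge c$. If $\mu_i=1$ there is nothing to prove. Otherwise $\mu_l=1$ for some $l\in J$. By (a) and (13), $\mu_j\ge c$ throughout the group of $l$. Now apply (9) with the weights $d(2y)$. Using $s_j\le\sigma_j(y)+C\Delta$ and (b), we get
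$$0<2\mu_i\big(s_i-\sigma_i(2y)\big)+\sum_{j\in J}\mu_j\big(s_j-\sigma_j(2y)\big)\le Cy\mu_i-cy+C\Delta .$$
For large $R$ this gives $\mu_i\ge c$.

Applying (13) to column $i$ and using (c), we obtain
$$[T_{Ji}-y\ell]_n\le C\big(\sqrt{y\Delta}+y^2\big),\qquad \nu_j/\nu_i\le Cy\quad(j\in J). \tag{15}$$

*Step 4: two incompatible channels.* Put $y=R\Delta$, $q=q[d(y)]$ and $q'=q[d(2y)]$, so that $|q-q'|\le Cy$. Suppose one controller stabilizes at both, with loop matrices $T$ and $T'$. They come from the same $L$, so
$$I+T'=\Big(I-Q'Q^{-1}\big(I-(I+T)^{-1}\big)\Big)^{-1}.$$
This relation is preserved by diagonal conjugation, and it gives $T'=T$ when $Q'=Q$.

Conjugate it by $\operatorname{diag}(\nu)^{1/2}$, where $\nu$ belongs to $q$. By (7), the entries $T_{jl}\sqrt{\nu_l/\nu_j}$ have bounded coefficients. The first $n$ coefficients of the conjugated $T'$ are polynomials in these and in $Q'Q^{-1}$. Hence, by (15),
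$$[T'_{ji}-T_{ji}]_n\le Cy\sqrt{\nu_j/\nu_i}\le Cy^{3/2}\qquad(j\in J).$$
Combining this with (15) at $y$ and at $2y$, and dividing by $y$, gives
$$[\ell]_n\le C\big(R^{-1/2}+\sqrt y\big).$$
This is false when $R$ is large and $\Delta$ is then small.

So $q$ and $q'$ lie in $\mathcal Q_\Delta$, are at distance $O(\Delta)$, and have no common stabilizing controller. By (11), $N^*\ge c\log(1/\delta)/\Delta^2$. This completes the proof of Theorem 1. ∎

## 4. Stabilization Using Channel Samples Collected Online

We now let the controller observe past channel outcomes while it runs. As before, $N$ counts the samples collected before operation, and $\delta$ is the probability that they lead to a controller that is not stabilizing. The second moment of the state averages over all outcomes during operation.

### 4.1 General Jump Linear Systems

Consider
$$x_{k+1}=A_{\gamma_k}x_k+B_{\gamma_k}u_k+w_k, \tag{16}$$
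where $\gamma_k$ takes finitely many values and is revealed after $u_k$ is chosen. The matrices are known and arbitrary. This covers packets that carry several inputs, and links that fail together.

The channel parameter $\theta$ may be a vector of independent link rates, the law of an i.i.d. channel, or the transition matrix of a Markov channel. It ranges over a compact convex set $\Theta$ on which all outcome and transition probabilities are positive. In each of the three models the log-likelihood is concave in $\theta$.

Let $r(\theta)$ be the infimum of the per-step mean-square growth factor over the feedbacks $u_k=K_{\gamma_{k-1}}x_k$. The function $r$ is continuous, since $r(\theta)$ is at most $r(\theta')$ times the largest one-step likelihood ratio.

**Lemma 4.** *If $r<1$ on a compact convex set $\mathcal C\subset\Theta$, then a single adaptive controller makes (16) exponentially mean-square stable for every $\theta\in\mathcal C$, with bounded second moments under noise.*

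**Proof.** For each $\theta\in\mathcal C$ there are a feedback and a horizon over which the closed-loop transition matrix $\Phi$ satisfies $\mathbb E_\theta\|\Phi\|^2<1/2$, whatever the preceding outcome. This inequality persists near $\theta$, and for multiples of the horizon. By compactness, a finite list of feedbacks and one horizon $\tau$ serve all of $\mathcal C$.

Divide time into blocks of length $\tau$. During block $m$ the controller holds a parameter $\theta_m\in\mathcal C$ and uses a listed feedback that serves $\theta_m$. Let $f_m(\theta)$ be the conditional log-likelihood of the outcomes in that block, and let $\Gamma$ bound its gradient. Update $\theta_m$ by projecting $\theta_m+\eta\nabla f_m(\theta_m)$ onto $\mathcal C$, with $\eta=1/\Gamma^2$.

By concavity and the nonexpansiveness of the projection, as in [17], every $\theta\in\mathcal C$ and every outcome sequence satisfy
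$$f_m(\theta)-f_m(\theta_m)\le\frac{|\theta_m-\theta|^2-|\theta_{m+1}-\theta|^2}{2\eta}+\frac12 .$$
Sum this over $p$ consecutive blocks. The conditional probability of their outcomes under $\theta$ is then at most $Ce^{p/2}\prod_me^{f_m(\theta_m)}$.

Multiply by $\prod_m\|\Phi_m\|^2$, where $\Phi_m$ is the transition matrix of block $m$, and sum over the outcomes starting from the last block. Each block contributes a factor at most $1/2$. So the transition matrix over any $p$ consecutive blocks has second moment at most $C(\sqrt e/2)^p$, and $\sqrt e/2<1$. The gains are bounded and depend only on the channel, so both claims follow. ∎

**Theorem 2.** *Suppose $r(\theta)+\Lambda|\theta|^2$ is convex on $\Theta$ for some $\Lambda>0$. From $C\log(1/\delta)/\Delta$ samples one can construct an adaptive controller that stabilizes (16) with probability at least $1-\delta$, whenever $\theta\in\Theta$ and $r(\theta)\le1-\Delta$. The constant $C$ depends only on $\Theta$ and $\Lambda$.*

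**Proof.** Let $\varepsilon^2=\Delta/(2\Lambda)$. With the stated number of samples, the empirical frequencies satisfy $|\hat\theta-\theta|\le\varepsilon$ with probability at least $1-\delta$. For a Markov channel, this follows from Azuma's inequality applied to the visit counts and the transition counts.

Let $\mathcal C$ be the convex hull of the compact set $\{\theta'\in\Theta:|\theta'-\hat\theta|\le\varepsilon,\ r(\theta')\le1-\Delta\}$. On the event above it contains $\theta$. By the convexity hypothesis, $r\le1-\Delta+\Lambda\varepsilon^2<1$ on $\mathcal C$. Lemma 4 applies. ∎

For every plant, the hypothesis holds on small balls around almost every channel. The function $r$ is semialgebraic by the Tarski–Seidenberg theorem, so it is $C^2$ outside a closed semialgebraic set of lower dimension [19]. For special plants, this exceptional set may contain part of the boundary $\{r=1\}$.

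### 4.2 A Limit of Online Learning

One might expect an unlimited stream of online samples to make the initial samples unnecessary. This fails already for the simplest plant with two links.

**Theorem 3.** *Consider $x_{k+1}=ax_k+\gamma_{1,k}u_{1,k}+\gamma_{2,k}u_{2,k}+w_k$ with $|a|>1$, $x_0\ne0$ and independent Bernoulli links. Allow all causal controllers, including nonlinear and randomized ones that observe every past outcome. For small $\Delta$, any procedure that achieves $\sup_k\mathbb Ex_k^2<\infty$ with probability at least $1-\delta$ for every $q\in\mathcal Q_\Delta$ needs $N\ge c\log(1/\delta)/\Delta$.*

**Proof.** Here $\sigma_j=(a^2-1)d_j/(d_1+d_2)$, so $\mathcal Q=\{s_1+s_2>a^2-1\}$. Let $q$ have odds $(S/2+h,\ S/2-h)$, and let $q'$ be $q$ with the links exchanged. Taking $S=a^2-1+C\Delta$ places both in $\mathcal Q_\Delta$ for all small $h$ and $\Delta$.

Let $m(\gamma)$ be the geometric mean of the probabilities of the outcome $\gamma$ under $q$ and $q'$, as in the Bhattacharyya bound. With $\bar s=\sqrt{S^2/4-h^2}$,
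$$m(\gamma)=\frac{\bar s^{\,\gamma_1+\gamma_2}}{1+S+\bar s^2}.$$
A direct least-squares computation gives $\min_u\sum_\gamma m(\gamma)(ax+\gamma_1u_1+\gamma_2u_2)^2=\varrho x^2$, where
$$\varrho=\frac{a^2(1+\bar s)^2}{(1+S+\bar s^2)(1+2\bar s)}=\frac{a^2}{1+S}\cdot\frac{1+\bar s^2/(1+2\bar s)}{1+\bar s^2/(1+S)}. \tag{17}$$
The first factor is at least $1-C\Delta$. Since $S-2\bar s\ge2h^2/S$, the second is at least $1+ch^2$. Thus $\varrho>1$ when $h$ is a large enough multiple of $\sqrt\Delta$.

Fix any causal controller. Given the channel outcomes, the law of $x_k$ does not depend on the rates. By the arithmetic–geometric mean inequality,
$$\tfrac12\big(\mathbb E_qx_k^2+\mathbb E_{q'}x_k^2\big)\ge\sum_{\gamma_0,\dots,\gamma_{k-1}}\ \prod_{i<k}m(\gamma_i)\ \mathbb E[x_k^2\mid\gamma_0,\dots,\gamma_{k-1}]\ge\varrho^kx_0^2 .$$
The last step is an induction on $k$. It uses that each input is chosen before the current outcome, and that independent zero-mean noise can only increase the second moment.

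So no controller keeps both second moments bounded. Since $|q-q'|\le C\sqrt\Delta$, the bound (11) completes the proof. ∎

## 5. Examples

The three cases of Theorem 1 all occur in dimension at most two. In the table, $|a|>1$.

| Plant | Structure | Order of $N^*$ |
|---|---|---|
| Any plant with one link | $K$ is constant | $0$ |
| $A=\begin{bmatrix}0&a\\a&0\end{bmatrix}$, $B=I$ | $V_1=V_2$ and $K=-A$ | $0$ |
| $A=a$, $B=[1\ \ 1]$ | $V_1=V_2$ and $K_j=-(1+\sigma_j)/a$ | $\log(1/\delta)/\Delta$ |
| $A=\operatorname{diag}(2,3)$, $B=[e_1,\ e_1+e_2]$ | $V_1\subsetneq V_2$ | $\log(1/\delta)/\Delta^2$ |
| $A=aI_2$, $B=[e_1,\ e_2,\ e_1+e_2]$ | three lines in the plane | $\log(1/\delta)/\Delta^2$ |

In the third plant, take $a=3$ and let the rates be $0.9$ and $0.5$ in an unknown order. Each order is stabilizable, since $s_1+s_2=10>8$. Yet (17) gives $\varrho=36/35$, so no controller, however it learns online, keeps the second moment bounded for both orders.

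The last plant shows that online learning can improve the exponent in case 3. Here
$$\sigma_j=(a^2-1)\Big(1-\frac{1/d_j}{\sum_l1/d_l}\Big),$$
so the critical odds fill a triangle, and $\mathcal Q\cap(0,1)^3$ is convex in the odds. Restrict the rates to $[\kappa,1-\kappa]^3$, with $\kappa$ small enough to include the channels of Section 3.3. Averaging rate vectors in a ball of radius $\varepsilon$ gives odds within $O(\varepsilon^2)$ of the averaged odds. So the points of $\mathcal Q_\Delta$ in a ball of radius $c\sqrt\Delta$ have their convex hull in $\mathcal Q$. By Lemma 4 and (10), an adaptive controller needs $O(\log(1/\delta)/\Delta)$ samples on this set, whereas LTI designs need order $\log(1/\delta)/\Delta^2$.

## 6. Discussion

The saving in case 2 comes from giving up a certificate. The guarantee is that the computed gain works, with high confidence, whenever the channel has margin $\Delta$. A designer who must also decide whether the channel is adequate still pays the price in Proposition 2.

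The constants in Theorem 1 depend on the plant, and we claim no bound on them near plants that are not separated. The classification assumes one scalar input per link, independent Bernoulli links and no eigenvalues on the unit circle. Theorem 2 removes these restrictions, but gives only an upper bound, under a semiconvexity hypothesis. A full classification for vector-valued packets, or for adaptive controllers, remains open.

## 7. Conclusions

We determined how many channel samples an LTI design needs to stabilize a known plant, without unit-circle eigenvalues, over independent scalar packet-dropping links. The dependence on the margin has exponent $0$, $1$ or $2$, and the reachable subspaces and the critical gain decide which. Verification always has exponent $2$. For almost every plant with several links, stabilization has exponent $1$, and for a scalar plant with two links no online learning can lower it.
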